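# Strong Stability of M-Stationary Points of One Stage Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when an M-stationary point of a mathematical program with complementarity constraints and $C^2$ data is strongly stable in the sense of Kojima. This means that the point persists, remains locally unique and moves continuously under all $C^2$-small perturbations of the objective and the constraints. No constraint qualification is assumed. The answer is a finite test on the first and second derivatives at the point, and for rational data the decision problem is co-NP-complete. If the expected data of a one stage stochastic program pass the test, then nearby M-stationary points exist for all nearby probability measures, and their deviation is bounded linearly by a $C^1$ pseudo metric. On a $C^2$ neighborhood of such data, the stationary point is either Lipschitz continuous or Hölder continuous with best exponent $1/2$, according to a rank condition. Under standard moment conditions, the test also yields existence and exponential convergence of the nearby M-stationary points of the sample average approximation (SAA).

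**Keywords** SMPEC · Strong stability · M-stationary point · Constraint qualification · Empirical probability measure

## 1 Introduction

In a one stage stochastic mathematical program with equilibrium constraints (SMPEC), the objective and the complementarity constraints are given by expected values [1, 2]. In practice the underlying distribution is replaced by an approximation. The approximate problem is non-convex, so one can generally expect to compute only a stationary point of it. It is therefore important to know whether a stationary point of the true problem survives the approximation, and how far it moves.

Liu, Xu and Lin [3] studied this question for Mordukhovich (M-) stationary points. They proved that limits of M-stationary pairs are M-stationary. They also derived an exponential rate for SAA, assuming metric regularity of a reformulated optimality system, and suggested that a calmness estimate should hold under the same assumption. See [4] for related results on stochastic generalized equations. These results leave open which M-stationary points are actually stable.

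For standard nonlinear programs, Kojima [5] answered the corresponding question. He called a stationary point strongly stable when every $C^2$-close problem has exactly one stationary point nearby, and he characterized this property algebraically. For complementarity constraints, stability under the linear independence constraint qualification (LICQ) was investigated by Scheel and Scholtes [6]. Strongly stable C-stationary points were studied by Jongen, Shikhman and Steffensen [7] under LICQ, and by Hernández Escobar and Rückmann [8] under a condition of Mangasarian–Fromovitz type. Günzel, Hernández Escobar and Rückmann [9] characterized strongly stable M-stationary points under LICQ. They later treated weakly nondegenerate S-stationary points and the necessity of constraint qualifications [10, 11]. Sufficient conditions for the stability of local minimizers and stationary points appear in [12]. To our knowledge, no characterization of strongly stable M-stationary points in general has been given.

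Why does Kojima's argument not carry over? It rests on degree theory, which applies because the complementarity relation between constraint values and multipliers is a manifold without boundary. The relation that defines M-stationarity has a boundary. Without LICQ, a stationary point may lose its multiplier at this boundary and yet survive with a distant one. Example 3.1 shows that this can make a point strongly stable although LICQ fails and a feasible descent direction exists. In nonlinear programming that combination is impossible.

Our main result, Theorem 3.1, gives necessary and sufficient conditions for strong stability of an arbitrary M-stationary point with $C^2$ data. The conditions involve finitely many basic multipliers. Two of them are of familiar type. The other two, an exchange condition and an overlap condition, govern the jumps of the multiplier. The theorem contains Kojima's characterization and the P-matrix condition for complementarity problems [13] as special cases. Theorem 3.2 then determines the modulus of continuity of a strongly stable point, and gives a calmness estimate of the kind suggested in [3].

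Section 2 collects definitions and two lemmas. Section 3 proves the characterization and its quantitative consequences. Section 4 treats empirical measures, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $v=v_+-v_-$ for the splitting of a vector into positive and negative parts. For an index set $J$, $v_J$ is a subvector and $A_J$ a submatrix of columns. We abbreviate $J\cup\{k\}$ and $J\setminus\{k\}$ by $J+k$ and $J-k$. The transposed Jacobian of $F$ is $\nabla F$. Given a closed ball $B$, $\|\cdot\|_k$ is the norm of $C^k(B)$.

Consider the problem with data $\theta=(f,F):\mathbb R^n\to\mathbb R\times\mathbb R^p$,

$$
\begin{array}{ll}\min& f(z)\\ \text{s.t.}& F_j(z)=0\ (j\in\mathcal E),\quad F_j(z)\ge0\ (j\in\mathcal I),\\ &0\le F_j(z)\perp F_{j^*}(z)\ge0\ (j\in\mathcal C).\end{array}\tag{1}
$$

Here $\mathcal E,\mathcal I,\mathcal C$ partition $\{1,\dots,p\}$, and $\mathcal C$ is divided into pairs $\{j,j^*\}$. We write the constraints as $F(z)\in K$ and put $L(z,\lambda):=f(z)-\lambda^TF(z)$.

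**Definition 2.1** [14] A feasible point $z$ is *M-stationary* iff there is $\lambda$ such that $\nabla_zL(z,\lambda)=0$, $\lambda_jF_j(z)=0$ for all $j$, $\lambda_{\mathcal I}\ge0$, and for each $j\in\mathcal C$ either $\lambda_j\lambda_{j^*}=0$ or $\lambda_j,\lambda_{j^*}>0$.

A *pattern* is an index set $J$ that contains $\mathcal E$ and meets every pair. An index $j\in J$ is *removable* if $J-j$ is still a pattern. It is *single* if $j\in\mathcal C$ and $j^*\notin J$. Thus each index of $J\setminus\mathcal E$ is either removable or single. Put

$$
\begin{aligned}
K_J&:=\{y:\ y_J=0,\ y_j\ge0\ (j\notin J)\},\\
D_J&:=\{\lambda:\ \lambda_j=0\ (j\notin J),\ \lambda_j\ge0\ (j\text{ removable in }J)\}.
\end{aligned}
$$

Then $z$ is M-stationary iff it belongs to a *stationary triple* $(z,J,\lambda)$, that is,

$$
F(z)\in K_J,\qquad \lambda\in D_J,\qquad \nabla f(z)=\nabla F(z)\lambda .
$$

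To obtain $J$ from Definition 2.1, take $\mathcal E$, the support of $\lambda$, and one active member of each pair that the support misses. In a stationary triple, $J$ may be replaced by any smaller pattern that contains the support of $\lambda$.

**Definition 2.2** [5] An M-stationary point $\bar z$ of $C^2$ data $\theta$ is *strongly stable* iff there is a closed ball $B$ centered at $\bar z$ with the following property. All $\tilde\theta\in C^2(B)$ with $\|\tilde\theta-\theta\|_2$ small enough have exactly one M-stationary point $z(\tilde\theta)$ in $B$, and $z(\tilde\theta)\to\bar z$ as $\|\tilde\theta-\theta\|_2\to0$.

The property passes to smaller balls, because $C^2$ functions can be extended from a ball with control of the norm.

From now on, $\bar z$ is an M-stationary point of $\theta\in C^2$, and **all constraints are active at $\bar z$**. This loses no generality. An inactive inequality can be deleted, and a pair with an inactive member can be replaced by an equality for the other member. Let

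$$
A=(a_1,\dots,a_p):=\nabla F(\bar z),\qquad W(\lambda):=\nabla^2_{zz}L(\bar z,\lambda),
$$

$$
T_J:=\{d:A_J^Td=0\},\qquad \Lambda_J:=\{\lambda\in D_J:A\lambda=\nabla f(\bar z)\}.
$$

LICQ means that the columns of $A$ are linearly independent.

**Definition 2.3** A pattern $J$ is a *basis* iff $A_J$ has linearly independent columns and $\Lambda_J\ne\emptyset$. The only element of $\Lambda_J$ is then denoted by $\lambda^J$. An index $j$ is *critical* in the basis $J$ iff it is single in $J$ and $\lambda^J_j\le0$.

We shall use the following condition, known as the no nonzero abnormal multiplier constraint qualification.

**(C1)** For every pattern $J$, the only $\mu\in D_J$ with $A\mu=0$ is $\mu=0$.

**Lemma 2.1** *Let* (C1) *hold, let $\lambda\in\Lambda_J$, and let $\varphi$ be an affine function. Then there is a basis $J_0\subseteq J$ with $\varphi(\lambda^{J_0})\le\varphi(\lambda)$. Every single index of $J$ is a single index of $J_0$.*

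*Proof* If $J$ is not a basis, take $\nu\ne0$ supported in $J$ with $A\nu=0$. Choose its sign so that $\varphi$ does not increase along $\nu$. By (C1), $\nu_j<0$ for some removable $j$. Move from $\lambda$ along $\nu$ until a decreasing removable component reaches zero, delete that index, and repeat. Single indices are never deleted. □

**Lemma 2.2** *Let* (C1) *hold, and let the radius of $B$ and $\|\tilde\theta-\theta\|_1$ be sufficiently small. Then:*

(i) *the multipliers of stationary triples of $\tilde\theta$ in $B$ are uniformly bounded, so M-stationarity is preserved under $C^1$ limits of the data;*

(ii) *if $\tilde z\in\operatorname{int}B$ is a strict local minimizer for $\tilde\theta$, then all data sufficiently $C^1$-close to $\tilde\theta$ have an M-stationary point in $B$.*

*Proof* By compactness there is $\sigma>0$ such that, for all such $\tilde\theta$ and all patterns $J$,

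$$
\|\nabla\tilde F(z)\mu\|\ge\sigma\|\mu\|\qquad(z\in B,\ \mu\in D_J).\tag{2}
$$

This proves (i), since there are finitely many patterns and the sets $K_J,D_J$ are closed.

For (ii), let $\theta^l\to\tilde\theta$, and let $z^l$ minimize $d(F^l(z),K)+\frac\sigma2\|z-\tilde z\|$ over $B$. Then $z^l\to\tilde z$. If $y$ is a projection of $F^l(z^l)$ onto $K$, then $\mu:=y-F^l(z^l)$ belongs to some $D_J$. For large $l$, minimality gives $\|\nabla F^l(z^l)\mu\|\le\frac\sigma2\|\mu\|$, so $\mu=0$ by (2). Hence $z^l$ is feasible.

It follows that the minimizers of the $l$th problem over a small fixed ball around $\tilde z$ exist and converge to $\tilde z$. They are eventually local minimizers, and under (2) local minimizers are M-stationary [15, Theorems 6.12 and 6.14]. □

We also need a standard cut-off estimate. Let $0<t\le1$. The value and the gradient of a function at a point $x$ can be changed by $\alpha$ and $\beta$, without changing the function at distance $t/2$ or more from $x$, by a perturbation of $C^2$ norm at most

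$$
c_0\big(|\alpha|/t^2+\|\beta\|/t\big).\tag{3}
$$

It suffices to add $\chi((z-x)/t)(\alpha+\beta^T(z-x))$ for a fixed bump function $\chi$.

## 3 Sensitivity Analysis

Let $\Theta(z,\xi)$ collect the random objective and constraint functions, and put $\theta_Q:=\mathbb E_Q[\Theta(\cdot,\xi)]$. The one stage SMPEC is problem (1) with $\theta=\theta_P$, and its perturbation is (1) with $\theta_Q$. The model in [3] has an additional constraint $z\in Z$. We assume that $\bar z\in\operatorname{int}Z$, or that $Z$ is described by constraints included in $F$.

We first allow arbitrary perturbations of the data, and return to measures in Sect. 3.3. In addition to (C1), consider the following conditions.

**(C2)** (*Curvature*) If LICQ holds, the determinants of the restrictions of $W(\lambda^J)$ to $T_J$ are nonzero and have the same sign for all bases $J$. If LICQ fails, all these restrictions are positive definite. On $T_J=\{0\}$, the restriction counts as positive definite with determinant $1$.

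**(C3)** (*Exchange*) If $j$ is critical in a basis $J$, then $|J|=n$. Moreover, in the expansion $a_{j^*}=\sum_{i\in J}\alpha_ia_i$ there is $k\in J$ such that $\alpha_k>0$ and $J-k+j^*$ is a basis.

**(C4)** (*Overlap*) If $j$ is critical in a basis $J$, and $J'$ is a basis with $j\notin J'$, then

$$
A_J^Td\le0,\quad A_{J'}^Td\ge0\quad\Longrightarrow\quad d=0 .
$$

**Theorem 3.1** *An M-stationary point $\bar z$ of $C^2$ data is strongly stable iff* (C1)–(C4) *hold.*

We regard $\alpha$ as a vector of $\mathbb R^p$ supported in $J$, so that $A(e_{j^*}-\alpha)=0$. The first sentence of (C3) has the following consequence:

$$
\text{if a basis $J$ has a critical index, then }\lambda_i^J>0\text{ for all removable }i\in J.\tag{4}
$$

Indeed, otherwise $J-i$ would be a basis of size $n-1$ with a critical index.

### 3.1 Necessity

We begin with the case of LICQ, which is known [9]. We use Kojima's theorem [5] in the following form. A KKT point of a nonlinear program satisfying LICQ is strongly stable iff the determinants of $W(\lambda)$ on $T_J$ are nonzero and have one sign. Here $J$ ranges over the sets of active indices that contain the equalities and the support of $\lambda$.

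**Lemma 3.1** *Suppose that LICQ holds and no basis has a critical index. Then $\bar z$ is strongly stable iff* (C2) *holds.*

*Proof* The multiplier $\lambda$ is unique. As there is no critical index, each pair has nonnegative multipliers, at least one of which is positive. Form a nonlinear program in which the members of pairs with positive multipliers are equalities and the remaining members are inequalities. For nearby data and points, all multipliers are close to $\lambda$. Hence the KKT points of this program are exactly the M-stationary points. The bases are precisely the sets $J$ in Kojima's theorem. □

The next lemma produces two stationary points close to each other. Testing uniqueness on pairs of points is in the spirit of Klatte and Kummer [16].

**Lemma 3.2** *Let $\lambda\in\Lambda_J$, $\lambda'\in\Lambda_{J'}$, $\|d\|=1$ and $W:=W(\frac12(\lambda+\lambda'))$. Suppose that*

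$$
D_J\ni\lambda^l\to\lambda,\qquad D_{J'}\ni\lambda'^{\,l}\to\lambda',\qquad w^l\to A^Td,\qquad w^l_J\le0,\qquad w^l_{J'}\ge0,
$$

*and put $\nu^l:=\lambda^l-\lambda'^{\,l}$. Then $\bar z$ is not strongly stable in either of the following cases:*

(a) *$w^l=A^Td$ and $A\nu^l=t_lWd$ for some positive $t_l\to0$;*

(b) *$\nu^l\ne0$, $A\nu^l=o(\|\nu^l\|)$, and $(\nu^l)^Tw^l$ has the same sign as $d^TWd$, zero included.*

*Proof* In both cases there are positive $t_l\to0$ and matrices $A^l\to A$ with

$$
(A^l)^Td=w^l,\qquad A^l\nu^l=t_lWd.\tag{5}
$$

In case (a), take $A^l=A$. In case (b), we have $(\nu^l)^Tw^l=o(\|\nu^l\|)$. We may therefore choose $0<t_l=o(\|\nu^l\|)$ with $t_l\,d^TWd=(\nu^l)^Tw^l$, and take

$$
A^l:=A+d(w^l-A^Td)^T+(I-dd^T)(t_lWd-A\nu^l)\frac{(\nu^l)^T}{\|\nu^l\|^2}.
$$

Let $z^l:=\bar z+t_ld/2$ and $z'^{\,l}:=\bar z-t_ld/2$. Add affine functions to $\theta$ so that the new data satisfy

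$$
\nabla F^l(\bar z)=A^l,\qquad F^l(z'^{\,l})=t_lw^l_-,\qquad \nabla f^l(z'^{\,l})=\nabla F^l(z'^{\,l})\lambda'^{\,l}.
$$

The added functions tend to zero, and $(z'^{\,l},J',\lambda'^{\,l})$ is a stationary triple. Taylor expansion at $\bar z$ and (5) give

$$
F^l(z^l)=t_lw^l_++o(t_l^2),
$$

$$
\nabla f^l(z^l)-\nabla F^l(z^l)\lambda^l=t_lWd-A^l\nu^l+o(t_l)=o(t_l).
$$

Note that $t_lw^l_+\in K_J$. By (3), both remainders can be removed by a perturbation that vanishes near $z'^{\,l}$ and has $C^2$ norm $o(1)$. Then $z^l$ and $z'^{\,l}$ are both M-stationary. □

**Proposition 3.1** *If $\bar z$ is strongly stable, then* (C1)–(C4) *hold.*

*Proof* To *relax* a constraint means to add a small positive constant to its function.

*Step 1:* (C1). Necessity results of this kind appear in [10, 11]; we include a proof. Minimal patterns have at most $n$ elements. Otherwise $F_J(B)$ is a null set for each pattern $J$, and a small constant shift of $F$ leaves no feasible point in $B$.

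Suppose that $0\ne\mu\in D_J$ and $A\mu=0$, with $J$ minimal for this property. Then $\mu_j>0$ for every removable $j\in J$. Relax all constraints outside $J$.

If $\operatorname{rank}A_J<n$, add a small linear function to $f$ so that $c:=\nabla f(\bar z)$ is outside the range of $A_J$. Then $\bar z$ is feasible but not stationary, so the problem has a stationary point $z'\ne\bar z$. By a perturbation that vanishes near $z'$ and keeps $F(\bar z)$, change $\nabla F(\bar z)$ to $A+c\mu^T/(t\|\mu\|^2)$. This perturbation tends to zero as $t\to\infty$. It makes $(\bar z,J,t\mu)$ a stationary triple, which contradicts uniqueness.

If $\operatorname{rank}A_J=n$, then $|J|>n$, so $J$ has a removable index $k$. Any solution of $A\lambda=\nabla f(\bar z)$ supported in $J$ enters $D_J$ when a large multiple of $\mu$ is added. Hence $\bar z$ is the unique stationary point of the relaxed problem. Near $\bar z$, feasibility implies

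$$
F_j(z)\ge0\ \ (j\in J\text{ removable}),\qquad F_j(z)=0\ \ (j\in J\text{ not removable}).\tag{6}
$$

For such $z$ we have $\|F_J(z)\|\le\mathrm{const}\cdot\mu^TF(z)=o(\|z-\bar z\|)$. Since $A_J$ has rank $n$, the only solution of (6) in a small ball around $\bar z$ is $\bar z$. Subtract from $F_k$ a small nonnegative bump, supported inside this ball and positive at $\bar z$. The ball now contains no feasible point, and nothing has changed outside it. This contradicts existence.

So (C1) holds. By Lemma 2.2(i) and uniqueness, $z(\cdot)$ is continuous on a neighborhood of $\theta$.

*Step 2: a basis with a critical index has $n$ elements.* Let $j$ be critical in $J$, and suppose that $|J|<n$. Relax the constraints outside $J+j^*$. By small linear changes of $F_{j^*}$ and $f$, and by adding a small multiple of $\|z-\bar z\|^2$ to $f$, arrange the following:

- the gradients indexed by $J+j^*$ are independent at $\bar z$;
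- $(\bar z,J,\tilde\lambda)$ is a stationary triple with $\tilde\lambda_j<0$ and $\tilde\lambda_i\neq0$ for all $i\in J$;
- the Hessian of the Lagrangian is nonsingular on $T_J$.

Now subtract $\epsilon>0$ from $F_{j^*}$, and let $(z_\epsilon,J_\epsilon,\lambda_\epsilon)$ be a stationary triple. As $\epsilon\to0$, we have $z_\epsilon\to\bar z$, $J_\epsilon\subseteq J+j^*$ and $\lambda_\epsilon\to\tilde\lambda$. Hence $J\subseteq J_\epsilon$. Also $j^*\notin J_\epsilon$, because $(\lambda_\epsilon)_j<0$.

Thus $(z_\epsilon,\lambda_\epsilon)$ solves the Lagrange equations for the constraints $F_J=0$. These equations do not depend on $\epsilon$, and their Jacobian at $(\bar z,\tilde\lambda)$ is nonsingular. So $z_\epsilon=\bar z$, which is infeasible. This contradiction proves the claim, and (4) follows.

*Step 3:* (C2). Under LICQ, Step 2 excludes critical indices, since $J+j^*$ would index $n+1$ independent vectors. Lemma 3.1 then applies.

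Suppose that LICQ fails and that $W:=W(\lambda)$, with $\lambda=\lambda^J$, is not positive definite on $T_J$. Then $|J|<n$, so $J$ has no critical index and $\lambda\ge0$ on $\mathcal I\cup\mathcal C$. Every superset of $J$ with independent gradients is therefore a basis with multiplier $\lambda$. Enlarge $J$ to a maximal such basis on whose subspace $W$ is not positive definite. Since LICQ fails, there is $k\notin J$. We apply Lemma 3.2 to the patterns $J+k$ and $J$.

If $a_k$ lies in the range of $A_J$, take $\nu\in\ker A$ supported in $J+k$ with $\nu_k=1$. Take a unit vector $d\in T_J$ with $d^TWd\le0$. Case (b) applies with

$$
\lambda^l=\lambda+\nu_+/l,\qquad \lambda'^{\,l}=\lambda+\nu_-/l,\qquad w^l=A^Td+(d^TWd/l)\,e_k.
$$

Otherwise, maximality shows that $W$ is positive definite on $T_{J+k}$. Let $d$ minimize $d^TWd$ subject to $d\in T_J$ and $a_k^Td=-1$. The minimum is nonpositive, and $Wd=A\mu$ for some $\mu$ supported in $J+k$. Hence $\mu_k=-d^TWd\ge0$. After scaling $d$ and $\mu$, case (a) applies with $\lambda^l=\lambda+\mu_+/l$ and $\lambda'^{\,l}=\lambda+\mu_-/l$.

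Both alternatives contradict strong stability.

*Step 4:* (C3). Let $j$ be critical in $J$, so that $A_J$ is square and nonsingular. Choose $\tilde\lambda\in D_J$ close to $\lambda^J$, with $\tilde\lambda_i\ne0$ for $i\in J$ and with distinct ratios $\tilde\lambda_i/\alpha_i$ for those $i$ with $\alpha_i\neq0$. Change $f$ linearly so that $\nabla f(\bar z)=A\tilde\lambda$, and relax the constraints outside $J+j^*$. Then $\bar z$ is stationary.

Subtract $\epsilon$ from $F_{j^*}$. The stationary points $z_\epsilon$ tend to $\bar z$ and differ from $\bar z$. Along a sequence $\epsilon\to0$, their patterns equal some $J'\subseteq J+j^*$, the directions $(z_\epsilon-\bar z)/\|z_\epsilon-\bar z\|$ tend to some $d$, and the multipliers tend to

$$
\lambda'=\tilde\lambda+s(e_{j^*}-\alpha)\in D_{J'}.
$$

We have $J\not\subseteq J'$, since $\bar z$ is an isolated zero of $F_J$. Each $i\in J\setminus J'$ satisfies $\tilde\lambda_i=s\alpha_i$. Hence there is exactly one such index $k$, and $s\ne0$, $\alpha_k\neq0$. It follows that $J'=J-k+j^*$.

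Moreover, $a_i^Td=0$ for $i\in J-k$. Feasibility and the nonsingularity of $A_J$ give $a_k^Td>0$ and $0\le a_{j^*}^Td=\alpha_ka_k^Td$. So $\alpha_k>0$, and $A_{J'}$ is nonsingular. Finally let $\tilde\lambda\to\lambda^J$ along a sequence with constant $k$. Since $D_{J'}$ is closed, $J'$ is a basis.

*Step 5:* (C4). Suppose that (C4) fails for $J,J',j$ and a unit vector $d$, and put $w:=A^Td$. Since $A_J$ is nonsingular, $w_i<0$ for some $i\in J$. For $s\in\{-1,0,1\}$, set

$$
\lambda^l:=\lambda^J-\alpha/l+se_i/l^2,\qquad \lambda'^{\,l}:=\lambda^{J'}-e_{j^*}/l,\qquad w^l:=w.
$$

For large $l$, we have $\lambda^l\in D_J$ by (4). Also $\lambda'^{\,l}\in D_{J'}$, because $j^*$ is single in $J'$. The norm $\|\nu^l\|$ is at least a positive constant times $1/l$, while

$$
A\nu^l=sa_i/l^2,\qquad (\nu^l)^Tw=sw_i/l^2.
$$

For a suitable $s$, Lemma 3.2(b) contradicts strong stability. □

### 3.2 Sufficiency

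Throughout this subsection (C1)–(C4) hold. We say that a statement holds *locally* if it holds whenever the radius of $B$ and $\|\tilde\theta-\theta\|_2$ are small enough. When we prove such a statement by contradiction, Lemma 2.2(i) lets us pass to a subsequence with a constant pattern $J$ and with multipliers converging to an element of $\Lambda_J$.

If LICQ fails, apply Lemma 2.1 with $\varphi=d^TW(\cdot)d$. Together with (C2), it shows that

$$
d^TW(\lambda)d>0\qquad\text{for every pattern }J,\ \lambda\in\Lambda_J,\ 0\neq d\in T_J.\tag{7}
$$

So, with or without LICQ, $W(\lambda)$ is nonsingular on $T_J$ whenever $\lambda\in\Lambda_J$.

**Lemma 3.3** *There is $L_0$ such that, if $B$ is small enough, every M-stationary point $z\in B$ of $C^1$ data $\tilde\theta$ satisfies $\|z-\bar z\|\le L_0\|\tilde\theta-\theta\|_1$.*

*Proof* Otherwise there are stationary triples $(z^l,J,\lambda^l)$ of data $\theta^l$ such that $t_l:=\|z^l-\bar z\|\to0$ and $\|\theta^l-\theta\|_1=o(t_l)$. We may assume that $\lambda^l\to\lambda\in\Lambda_J$ and $(z^l-\bar z)/t_l\to d$. From $F_J(z^l)=o(t_l)$ we get $d\in T_J$.

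For $e\in T_J$, we have $e^T\nabla_zL(\bar z,\lambda^l)=e^TA(\lambda-\lambda^l)=0$. Therefore

$$
o(t_l)=e^T\nabla_zL(z^l,\lambda^l)=t_l\,e^TW(\lambda)d+o(t_l).
$$

So $W(\lambda)$ is singular on $T_J$, a contradiction. □

Under LICQ, (C3) excludes critical indices, and Lemma 3.1 gives strong stability. For the rest of this subsection we suppose that LICQ fails.

**Lemma 3.4** *Locally, $\tilde\theta$ has at most one M-stationary point in $B$.*

*Proof* Suppose that data $\theta^l$ approaching $\theta$ have stationary triples $(z^l,J,\lambda^l)$ and $(z'^{\,l},J',\lambda'^{\,l})$, with distinct points tending to $\bar z$. Let $t_l:=\|z^l-z'^{\,l}\|$. We may assume that

$$
\lambda^l\to\lambda\in\Lambda_J,\qquad \lambda'^{\,l}\to\lambda'\in\Lambda_{J'},\qquad (z^l-z'^{\,l})/t_l\to d.
$$

Then $w:=A^Td$ is the limit of $(F^l(z^l)-F^l(z'^{\,l}))/t_l$. Hence $w_J\le0$ and $w_{J'}\ge0$.

Suppose that some single index $j$ of $J$ has $j\notin J'$ and $\lambda_j\le0$. Lemma 2.1 gives a basis contained in $J$ in which $j$ is critical, and a basis contained in $J'$. Then (C4) forces $d=0$, which is impossible. The same argument applies with $J$ and $J'$ interchanged. Thus

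$$
\lambda_j>0\ \ (j\notin J'\text{ single in }J),\qquad \lambda'_j>0\ \ (j\notin J\text{ single in }J').\tag{8}
$$

For large $l$, it follows that $\lambda^l\ge0$ on $J\setminus J'$ and $\lambda'^{\,l}\ge0$ on $J'\setminus J$.

Expand the Lagrangian with multiplier $\lambda^l$ at $z^l$ and evaluate it at $z'^{\,l}$. Do the same with the two triples interchanged, and add the results:

$$
\sum_{i\in J\setminus J'}\lambda^l_iF^l_i(z'^{\,l})+\sum_{i\in J'\setminus J}\lambda'^{\,l}_iF^l_i(z^l)
=-\frac{t_l^2}{2}\,d^T\big(W(\lambda)+W(\lambda')\big)d+o(t_l^2).
$$

Every term on the left is nonnegative. Hence $d^T(W(\lambda)+W(\lambda'))d\le0$, and every term is $O(t_l^2)$. Dividing by $t_l$ gives $\lambda_iw_i=\lambda'_iw_i=0$ for all $i$.

The set $J_0:=\{i\in J:w_i=0\}$ contains $J\cap J'$ and the support of $\lambda$. By (8), it meets every pair that $J\cap J'$ misses. So $J_0$ is a pattern, $\lambda\in\Lambda_{J_0}$ and $d\in T_{J_0}$. By (7), $d^TW(\lambda)d>0$. In the same way $d^TW(\lambda')d>0$, a contradiction. □

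Existence depends on the fact that an exchange cannot be destroyed by a small perturbation.

**Lemma 3.5** *The basis $J':=J-k+j^*$ in* (C3) *has a critical index.*

*Proof* Write $\lambda:=\lambda^J$. Then $\lambda^{J'}=\lambda+s(e_{j^*}-\alpha)$ with $s=\lambda_k/\alpha_k$. If $k=j$, then $s\le0$ and $j^*$ is critical in $J'$.

Let $k\ne j$. Then $k$ is removable in $J$, so $s>0$ by (4). Suppose that $J'$ has no critical index. Then $\lambda^{J'}\ge0$ on $\mathcal I\cup\mathcal C$. In particular $\lambda_j-s\alpha_j\ge0$, which gives $\alpha_j\le0$.

The segment from $\lambda$ to $\lambda^{J'}$ contains a point whose $j$th component is zero. This point is nonnegative on the removable indices of $J$, so it belongs to $\Lambda_{J-j+j^*}$. By Lemma 2.1, there is a basis $J_0\subseteq J-j+j^*$.

Define $d\ne0$ by $a_j^Td=-1$ and $a_i^Td=0$ for $i\in J-j$. Then $a_{j^*}^Td=-\alpha_j\ge0$. This violates (C4) for $J$ and $J_0$. □

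**Lemma 3.6** *Locally, the following holds. If $\tilde\theta$ has an M-stationary point $\tilde z\in\operatorname{int}B$ at which at most $n+1$ constraints are active, then all data sufficiently close to $\tilde\theta$ have an M-stationary point in $B$.*

*Proof* We first record three facts that hold locally.

(A) For every stationary triple $(z,J,\tilde\lambda)$ of $\tilde\theta$, the Hessian of the Lagrangian is positive definite on $\ker\nabla\tilde F_J(z)^T$. This follows from (7) by taking limits.

(B) If such a triple has $|J|\le n$ and a single index $j$ with $\tilde\lambda_j\le0$, then $J$ is a basis and $j$ is critical in it. Indeed, a limit $\lambda\in\Lambda_J$ of such multipliers has $\lambda_j\le0$. Lemma 2.1 gives a basis $J_0\subseteq J$ in which $j$ is critical, and (C3) forces $|J_0|=n$.

(C) If $J$ is a basis with a critical index, then every $z\in B$ with $\tilde F(z)\in K_J$ is M-stationary. Indeed, $\nabla\tilde F_J(z)$ is nonsingular, and the resulting multiplier lies in $D_J$ by (4).

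By (2), the reduction in Lemma 2.1 also applies to $\tilde\theta$ at $\tilde z$. So there is a stationary triple $(\tilde z,J,\tilde\lambda)$ with $|J|\le n$. We distinguish two cases.

*Case 1: some single $j\in J$ has $\tilde\lambda_j\le0$ and $\tilde F_{j^*}(\tilde z)=0$.* By (B), $j$ is critical in the basis $J$, and $|J|=n$. The active set at $\tilde z$ is therefore exactly $J+j^*$. Take $k$ and $J'=J-k+j^*$ from (C3).

For data $\hat\theta$ close to $\tilde\theta$, the systems $\hat F_J=0$ and $\hat F_{J'}=0$ have solutions $x$ and $x'$ near $\tilde z$. The constraints outside $J+j^*$ are positive at both points. Let $\hat A$ be the average of $\nabla\hat F$ over the segment $[x,x']$, so that $\hat F(x')-\hat F(x)=\hat A^T(x'-x)$. Since $\hat A$ is close to $A$, we have $\hat a_{j^*}=\sum_{i\in J}\hat\alpha_i\hat a_i$ with $\hat\alpha_k>0$. Consequently

$$
-\hat F_{j^*}(x)=\hat\alpha_k\hat F_k(x').
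$$

So $\hat F(x)\in K_J$ or $\hat F(x')\in K_{J'}$. By (C) and Lemma 3.5, one of $x,x'$ is M-stationary.

*Case 2: every single $j\in J$ with $\tilde F_{j^*}(\tilde z)=0$ has $\tilde\lambda_j>0$.* By Lemma 2.2(ii), it suffices to show that $\tilde z$ is a strict local minimizer.

Suppose that there are feasible points $z^l=\tilde z+t_ld^l$ with $t_l\downarrow0$, unit vectors $d^l\to d$ and $\tilde f(z^l)\le\tilde f(\tilde z)$. If $j$ is single and $j^*$ is inactive at $\tilde z$, then $\tilde F_j(z^l)=0$ for large $l$. Hence all products $\tilde\lambda_i\tilde F_i(z^l)$ are nonnegative. Writing $\tilde W$ for the Hessian of the Lagrangian, we get

$$
0\ge\tilde f(z^l)-\tilde f(\tilde z)=\sum_i\tilde\lambda_i\tilde F_i(z^l)+\frac{t_l^2}{2}d^T\tilde Wd+o(t_l^2).
$$

Thus $d^T\tilde Wd\le0$, and $\nabla\tilde F_i(\tilde z)^Td=0$ whenever $\tilde\lambda_i\neq0$.

Let $J_0:=\{i\in J:\nabla\tilde F_i(\tilde z)^Td=0\}$. This set contains $\mathcal E$, the support of $\tilde\lambda$ and all single indices of $J$. By feasibility of $z^l$, it also meets every pair contained in $J$. So $(\tilde z,J_0,\tilde\lambda)$ is a stationary triple, and $d^T\tilde Wd\le0$ contradicts (A). □

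*Proof of Theorem 3.1* Necessity is Proposition 3.1, and sufficiency under LICQ was noted above. Suppose that LICQ fails. Fix $B$ and an open $C^2$ ball $\mathcal V$ around $\theta$ on which the local statements hold. By Lemma 3.3, we may shrink $\mathcal V$ so that all stationary points in $B$ lie in $\operatorname{int}B$. In view of Lemmas 3.3 and 3.4, it remains to show that each $\theta^1\in\mathcal V$ has a stationary point in $B$.

Write $\theta^s:=(1-s)\theta+s\theta^1$, and let $\theta^s+b$ denote these data with $b\in\mathbb R^p$ added to the constraints. By Lemma 2.1, there is a basis $J$. For small $\eta>0$, put $b_\eta:=\eta\sum_{i\notin J}e_i$. Then $\bar z$ is stationary for $\theta+b_\eta$, with at most $n$ active constraints. By Lemma 3.6, $\theta+b$ has a stationary point for all $b$ near $b_\eta$.

For each index set $S$ of size $n+2$, the image of the Lipschitz map $(s,z)\mapsto-F^s_S(z)$ on $[0,1]\times B$ is a null set. We can therefore choose such a $b$, within distance $\eta$ of $b_\eta$, so that no problem $\theta^s+b$ has $n+2$ active constraints at a point of $B$.

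Consider the set of $s\in[0,1]$ for which $\theta^s+b$ has a stationary point in $B$. It contains $0$, it is open by Lemma 3.6, and it is closed by Lemma 2.2(i). Hence it contains $1$. Letting $\eta\to0$ and using Lemma 2.2(i) again completes the proof. □

### 3.3 Quantitative Stability

We now measure how far a strongly stable point moves. For nonlinear programs, upper Lipschitz estimates and the failure of Lipschitz continuity go back to Robinson [17], and the exponent $1/2$ to Gfrerer [18].

**Theorem 3.2** *Let* (C1)–(C4) *hold. For every sufficiently small ball $B$ centered at $\bar z$, there are $\epsilon,L^*>0$ with the following properties.*

(i) *All $C^1$ data with $\|\tilde\theta-\theta\|_1\le\epsilon$ have an M-stationary point in $B$. Every such point satisfies $\|z-\bar z\|\le L^*\|\tilde\theta-\theta\|_1$.*

(ii) *If $\|\theta'-\theta\|_2\le\epsilon$ and $\|\theta''-\theta\|_2\le\epsilon$, then the M-stationary points in $B$ are unique, and*

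$$
\|z(\theta')-z(\theta'')\|\le L^*\|\theta'-\theta''\|_1^{1/2}.\tag{9}
$$

(iii) *The exponent in* (9) *can be replaced by $1$ if*

$$
\operatorname{rank}A_J=\min\{|J|,n\}\quad\text{for every pattern $J$ with }\Lambda_J\ne\emptyset.\tag{10}
$$

*If* (10) *fails, no estimate of the form* (9) *with an exponent greater than $1/2$ holds on any $C^2$ neighborhood of $\theta$.*

*Proof* Part (i). The estimate is Lemma 3.3. For $x\in B$, let $\ell_x$ be the first order Taylor polynomial of $\tilde\theta-\theta$ at $x$. It depends continuously on $x$, and $\|\ell_x\|_2\le\mathrm{const}\cdot\epsilon$. By Theorem 3.1 and Lemma 2.2(i), $x\mapsto z(\theta+\ell_x)$ is a continuous map from $B$ to itself. It has a fixed point by Brouwer's theorem. At that point $\theta+\ell_x$ and $\tilde\theta$ have the same values and gradients, so the point is M-stationary for $\tilde\theta$.

Part (ii). Choose $\epsilon$ so that uniqueness holds within distance $2\epsilon$ of $\theta$. We may assume that $B$ has diameter at most $1$. Let $t:=\|z(\theta')-z(\theta'')\|>0$. By (3), a perturbation of size at most $\mathrm{const}\cdot\|\theta'-\theta''\|_1/t^2$ gives $\theta'$ the values and gradients of $\theta''$ at $z(\theta'')$, and leaves it unchanged near $z(\theta')$. The resulting data have two stationary points. So this size exceeds $\epsilon$, which proves (9).

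Part (iii). Assume (10). Locally, every pattern of a stationary triple has $\Lambda_J\ne\emptyset$. If $A_J$ has rank $n$, then $F_J=0$ determines the stationary point in a Lipschitz manner. Otherwise $J$ is a basis, and the same is true of the Lagrange equations for $F_J=0$, whose Jacobian is nonsingular by (C2). Hence $z(\cdot)$ is Lipschitz with respect to $\|\cdot\|_1$ on the set of nearby data that admit a given pattern.

Finitely many such sets cover the segment $[\theta',\theta'']$, and $z(\cdot)$ is continuous on it. A continuous function on an interval that is Lipschitz on each member of a finite cover is Lipschitz with the largest of the constants [19].

Now suppose that (10) fails for $J$. Choose $\lambda\in\Lambda_J$, a unit vector $d\in T_J$, and a unit vector $\nu\in\ker A$ supported in $J$. Fix $\kappa\in(0,1)$. For small $t>0$, put

$$
z'':=\bar z+td,\qquad\lambda':=\lambda+t^\kappa\nu_-,\qquad\lambda'':=\lambda+t^\kappa\nu_+,
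$$

$$
g:=\nabla_zL(z'',\lambda'')-\nabla_zL(\bar z,\lambda'')=O(t),\qquad A':=A+t^{-\kappa}g\nu^T.
$$

Obtain $\theta'$ by adding affine functions to $\theta$ so that

$$
\nabla F'(\bar z)=A',\qquad F'(\bar z)=\sqrt t\sum_{i\notin J}e_i,\qquad\nabla f'(\bar z)=A'\lambda'.
$$

Then $\theta'\to\theta$ as $t\to0$, and $z(\theta')=\bar z$. Moreover,

$$
\nabla f'(z'')-\nabla F'(z'')\lambda''=g-t^\kappa A'\nu=0,\qquad F'_J(z'')=O(t^{2-\kappa}),
$$

and the other constraints are positive at $z''$. Subtracting the constant $F_J'(z'')$ from $F'_J$ gives data $\theta''$ with $z(\theta'')=z''$. The two stationary points are at distance $t$, while $\|\theta'-\theta''\|_1=O(t^{2-\kappa})$. Since $\kappa$ is arbitrarily small, the claim follows. □

Define $\mathscr D_k(Q,Q'):=\|\theta_Q-\theta_{Q'}\|_k$, and let $\Sigma(Q)$ be the set of M-stationary points of $\theta_Q$ in $B$. When differentiation and expectation commute, $\mathscr D_1$ is at most a constant times the pseudo metric $\mathscr D^*$ of [3]. Theorem 3.2 gives the following result.

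**Corollary 3.1** *Let $\theta_P$ be $C^2$ near $\bar z$ and satisfy* (C1)–(C4)*. If $\theta_Q$ is $C^1$ and $\mathscr D_1(Q,P)\le\epsilon$, then*

$$
\Sigma(Q)\neq\emptyset\qquad\text{and}\qquad\sup_{z\in\Sigma(Q)}\|z-\bar z\|\le L^*\mathscr D_1(Q,P).
$$

*If $\theta_Q$ is $C^2$ and $\mathscr D_2(Q,P)\le\epsilon$, then $\Sigma(Q)$ is a singleton.*

Two comments are in order. First, every sequence of perturbed data is realized by Dirac measures in a suitable model. So (C1)–(C4) are the weakest conditions on $\theta_P$ that guarantee the corollary for all models with these expected data. For a particular integrand, such as one with deterministic constraints, they are sufficient but need not be necessary.

Second, the corollary avoids the regularity hypothesis of [3, Theorem 4.2], which cannot be met as stated. In the notation of [3], the system there includes the functions $\alpha_1^T\alpha_2$, $u_i\alpha_{1i}$ and $v_i\alpha_{2i}$. At a solution, either the gradient of one of the latter functions vanishes, or the gradient of $\alpha_1^T\alpha_2$ is a linear combination of their gradients. This excludes metric regularity. Imposing $\alpha_1,\alpha_2\ge0$ does not help, since $\alpha_1^T\alpha_2$ then takes no negative values.

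### 3.4 Special Cases and an Example

Without complementarity constraints there are no critical indices, and Theorem 3.1 reduces to Kojima's characterization. At the other extreme, it contains the P-matrix condition. This also identifies the computational cost of the test.

**Corollary 3.2** *Given rational first and second derivatives of the data at $\bar z$, together with a rational multiplier, deciding whether $\bar z$ is strongly stable is co-NP-complete.*

*Proof* A violation of (C1)–(C4) is certified by at most two patterns and one index. It can be checked in polynomial time by linear algebra and linear programming.

For hardness, take $f=0$ and $0\le z\perp Mz\ge0$ at $\bar z=0$. If this point is strongly stable, then by (C1) all $2^n$ minimal patterns are bases, and all their indices are critical. In (C3) only $k=j$ is possible. So principal minors of $M$ whose index sets differ by one element have the same sign. The empty minor equals $1$, so $M$ is a P-matrix.

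Conversely, let $M$ be a P-matrix. A vector $(u,v)$ as in (C1) satisfies $u=-M^Tv$ and $u_iv_i\ge0$ for all $i$, so it vanishes. Every nearby problem has exactly one feasible point near $0$, which depends continuously on the data [13]. This point is a local minimizer, hence M-stationary. So $0$ is strongly stable. Recognizing P-matrices is co-NP-complete [20]. □

*Example 3.1* Let $\mathbb E_P[\xi]=0$ and consider

$$
\begin{array}{ll}\min& z_1+4z_2-3z_3\\ \text{s.t.}&0\le z_1\perp z_2\ge0,\qquad 0\le z_3\perp \mathbb E_P[z_1+z_2-z_3+\xi]\ge0\end{array}
$$

at $\bar z=0$, with the constraints numbered in the order shown. The kernel of $A$ is spanned by $(1,1,-1,-1)$. So LICQ fails and (C1) holds. The solutions of $A\lambda=\nabla f$ are $(t-1,\,t+2,\,-t-1,\,2-t)$, and there are exactly two bases:

- $\{1,3,4\}$, with multiplier $(-3,0,1,4)$ and critical index $1$;
- $\{1,2,3\}$, with multiplier $(1,4,-3,0)$ and critical index $3$.

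The identities $a_2=-a_1+a_3+a_4$ and $a_4=a_1+a_2-a_3$ verify (C3), with $k=4$ and $k=2$ respectively. Condition (C2) holds because both subspaces are zero. Condition (C4) holds because both critical indices belong to both bases. Thus the origin is strongly stable, although $f$ decreases along the feasible ray through $(1,0,1)$.

If $b:=\mathbb E_Q[\xi]$ is small, the stationary point is $(0,\max\{-b,0\},0)$. It is a strict local minimizer whenever $b\neq0$, and its multiplier jumps as $b$ changes sign.

## 4 Empirical Probability Measure

Let $\xi^1,\xi^2,\dots$ be an independent sample from $P$, and let $Q^N$ be the empirical measure of its first $N$ members. Then (1) with data $\theta_{Q^N}$ is the SAA problem. We use moment conditions of the same form as in [3].

**Assumption 4.1** *The function $\Theta(\cdot,\xi)$ is continuously differentiable on a fixed ball around $\bar z$. Each component $\psi$ of $\Theta$ and of $\nabla_z\Theta$ is measurable in $\xi$ and satisfies the following on this ball:*

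(a) *for each $z$, the moment generating function of $\psi(z,\xi)$ is finite near zero;*

(b) *$|\psi(z,\xi)-\psi(z',\xi)|\le\kappa(\xi)\|z-z'\|^\gamma$ for some $\gamma\in(0,1]$ and a function $\kappa(\xi)$ whose moment generating function is finite near zero.*

**Theorem 4.1** *Let Assumption 4.1 hold, and let $\theta_P$ be $C^2$ near $\bar z$ and satisfy* (C1)–(C4)*. Let $B$ be a sufficiently small ball centered at $\bar z$.*

(i) *For each $\delta>0$ there are $C(\delta),\beta(\delta)>0$ such that, with probability at least $1-C(\delta)e^{-N\beta(\delta)}$, the set $\Sigma(Q^N)$ is nonempty and lies within distance $\delta$ of $\bar z$.*

(ii) *The distance from $\bar z$ to the farthest point of $\Sigma(Q^N)$, taken as $0$ if this set is empty, is $O_p(N^{-1/2})$.*

(iii) *If in addition $\Theta(\cdot,\xi)\in C^2(B)$ and $\mathbb E_P\|\Theta(\cdot,\xi)\|_2<\infty$, then with probability one $\Sigma(Q^N)$ is a singleton for all large $N$.*

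*Proof* Assumption 4.1 gives an integrable bound on the gradients, so differentiation and expectation commute. By [21, Theorem 5.1], it also implies that for each $\tau>0$ the probability

$$
\operatorname{Prob}\Big\{\sup_{z\in B}\big|\mathbb E_{Q^N}[\psi(z,\xi)]-\mathbb E_P[\psi(z,\xi)]\big|\ge\tau\Big\}
$$

is at most $C'(\tau)e^{-N\beta'(\tau)}$ for some positive constants. Summing over the finitely many components gives such a bound for the event $\mathscr D_1(Q^N,P)>\min\{\epsilon,\delta/L^*\}$. Corollary 3.1 proves (i).

Each class $\{\psi(z,\cdot):z\in B\}$ has a square integrable envelope. It is Lipschitz in $z$ for the metric $\|z-z'\|^\gamma$, with a square integrable modulus, and is therefore Donsker [22, Theorems 2.5.6 and 2.7.11]. Hence $\mathscr D_1(Q^N,P)=O_p(N^{-1/2})$, which gives (ii).

Under the hypothesis of (iii), the strong law of large numbers in the separable Banach space $C^2(B)$ gives $\mathscr D_2(Q^N,P)\to0$ with probability one. The last assertion of Corollary 3.1 applies. □

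Theorem 4.1 proves that the approximating stationary points exist. It does not assume convergence of their multipliers, which can fail even in Example 3.1.

## 5 Conclusions

We have characterized strong stability of M-stationary points for $C^2$ data, with no constraint qualification assumed, by a finite test whose decision problem is co-NP-complete. A point that passes the test is calm with respect to the probability measure,its best exponent of continuity under general perturbations is either $1$ or $1/2$, and under moment conditions SAA recovers it at an exponential rate.

The necessity part perturbs every function in the problem. It would be useful to find the exact conditions when some constraints are held fixed. The proofs also use the polyhedral structure of the complementarity set, so equilibrium constraints over non-polyhedral cones remain to be treated.
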